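# LOCAL UNIVERSALITY OF WEIGHTED CENTRAL PATHS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted central path of a linear program is algebraic, and it is analytic at its boundary point. We determine which curves arise from such paths, locally and up to a projection and a change of parameter. Every sufficiently short initial piece of a real algebraic arc is exactly the perspective image of a weighted central path. It is a linear image of such a path if and only if its coordinates have only real and simple poles on the corresponding algebraic curve. The weights depend on the arc, but they can be taken arbitrarily close to the vector of ones.

AMS subject classification. Primary: 90C05. Secondary: 90C51, 14P05

Key words: Linear programming, weighted central path, analyticity, real algebraic curves, universality.

## 1. Introduction

We deal with the dual pair

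$$\text{(P)}\qquad \min\{\,c^Tx \mid Ax=b,\ x\ge0\,\},$$

$$\text{(D)}\qquad \max\{\,b^Ty \mid A^Ty+s=c,\ s\ge 0\,\},$$

in which the real $m\times n$ matrix $A$ has rank $m<n$. Throughout we assume

$$\text{(AS)}\qquad \text{(P) has a feasible point with } x>0 \text{ and (D) has one with } s>0 .$$

For a weight vector $\omega>0$ and each $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad x_is_i=\mu\omega_i\quad(i=1,\dots,n),\qquad x,s>0 \tag{1}$$

has exactly one solution $(x(\mu),y(\mu),s(\mu))$. These solutions form the $\omega$-weighted central path. The vector of ones, $\omega=e$, gives the ordinary central path.

Two general facts about this path are known. The first is that it extends analytically to $\mu=0$. This is due to Halická [9], Wechs [15] and Stoer and Wechs [13], and Halická [10] found two short proofs. The second is that the path lies on an algebraic curve (Bayer and Lagarias [4]). Dedieu, Malajovich and Shub [5] used this curve to bound the average curvature. De Loera, Sturmfels and Vinzant [6] determined its equations, degree and genus for generic $b$ and $c$. Basu and Mohammad-Nezhad [3] studied its behavior at $\mu=0$ in semidefinite programming.

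These results lead from a program to a curve. In the opposite direction, Deza et al. [7] and Allamigeon et al. [2] built programs whose paths approximate particular winding polygonal lines. To our knowledge, it has not been determined which curves occur exactly. This is the question whether a central path near its boundary point has any property other than being analytic and algebraic. We answer it for projections of weighted paths.

An *algebraic arc* is a nonconstant map $\gamma:[0,1)\to\mathbb R^d$, analytic also at $0$, whose image lies in an algebraic curve. Its components generate the function field of a compact Riemann surface $C$, on which they become meromorphic functions $f_1,\dots,f_d$. The decisive condition is

$$\text{(R)}\qquad \text{every pole of } f_1,\dots,f_d \text{ on } C \text{ is real and simple.}$$

For an irreducible plane curve, (R) holds whenever the highest-degree part of its equation is a product of distinct real linear factors. It holds for a hyperbola and fails for an ellipse and a parabola.

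We prove three theorems.

- If a piece of $\gamma$ is an affine image of a piece of a weighted central path, then (R) holds (Theorem 1).
- If (R) holds, then for all sufficiently small $\delta>0$ the set $\gamma([0,\delta))$ is a linear image of an entire weighted central path, with $\gamma(0)$ corresponding to $\mu=0$ (Theorem 2).
- If perspective maps are allowed, the same holds for every algebraic arc, without (R) (Theorem 3).

In Theorems 2 and 3 the weights are produced by the construction, and $\|\omega-e\|_2$ can be made as small as we wish. Theorem 3 is an analogue of Kempe's theorem that linkages can trace small pieces of all algebraic curves (see Kapovich and Millson [11]).

Theorem 1 is the easy part. It rests on the reality of the solutions of the equations in (1), a phenomenon found by Varchenko [14] and used in [6]. The same phenomenon makes the converse difficult. Universality theorems are usually proved by simulating multiplication, but a parabola is not a linear image of any central path. We use instead an identity between the slacks at two different points of the path.

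Section 2 states this identity, and Section 3 proves Theorem 1. Section 4 constructs a double cover of $C$. Section 5 gives two positivity results for rational kernels, and Section 6 combines them to prove Theorems 2 and 3.

## 2. Preliminaries

We first give a criterion for recognizing a central path.

**Lemma 1.** *Let $s_1,\dots,s_n$ be positive functions of $\mu\in(0,\infty)$, not all constant. Suppose that for some $\omega_i>0$ and constants $\Lambda,\Lambda'$,*

$$\sum_i\omega_i\,\frac{s_i(\mu)}{s_i(\mu')}=\Lambda\,\frac{\mu}{\mu'}+\Lambda'\qquad\text{for all }\mu,\mu'>0. \tag{2}$$

*Let $\nu>0$. After suitable repetitions, the $s_i$ are the dual slacks of a weighted central path of a pair satisfying (AS), with a weight vector at Euclidean distance less than $\nu$ from $e$.*

*Proof.* For a large $M$, replace $s_i$ by $n_i=\lceil M\omega_i\rceil\ge2$ copies of weight $M\omega_i/n_i$. An identity of the form (2) still holds. The squared distance of the new weight vector from $e$ is at most $\sum 1/n_i<\nu^2$.

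Keep the old notation for the new family, and put $x_i=\mu\omega_i/s_i$. Then $s(\mu)^Tx(\mu')=\Lambda\mu+\Lambda'\mu'$, and hence

$$(s(\mu)-s(1))^T(x(\mu')-x(1))=0 .$$

Let the rows of $A$ be a basis of the span of the vectors $s(\mu)-s(1)$. Because of the repetitions, this span is a proper subspace. With $b=Ax(1)$ and $c=s(1)$ we obtain (1). □

A *real curve* is a compact Riemann surface with an antiholomorphic involution $p\mapsto\bar p$. The fixed points of the involution are the *real points*. We write $f^\sharp(p)=\overline{f(\bar p)}$ and call $f$ real if $f^\sharp=f$. The surface $C$ of an algebraic arc is a real curve, and $\gamma=f\circ\tilde\gamma$ for an analytic map $\tilde\gamma$ into its real points.

We use the theorems of Riemann–Roch and Abel, and the Mittag-Leffler criterion (see [8]). The last one says that given principal parts belong to a meromorphic function if and only if their products with every holomorphic differential have residue sum zero.

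A *kernel* is a finite sum of products $g_1(p)g_2(q)$ of meromorphic functions. Its real part is the kernel that agrees with its pointwise real part at real points. For a function $u$ we put

$$\lambda_u(p,q)=u(p)/u(q).$$

On the Riemann sphere $\mathbb P^1$ we use the involution $t\mapsto1/\bar t$. Its real points form the unit circle $\mathbb T$. For a finite set $P\subset\mathbb T$, let $L(P)$ be the span of $1$ and the functions $1/(t-\beta)$, $\beta\in P$.

Let $Z,P\subset \mathbb T$ be finite and disjoint. A *$(Z,P)$-unit* is a function

$$\phi(t)=\prod_{\alpha\in I}(t-\alpha)\Big/\prod_{\beta\in J}(t-\beta),\qquad I\subset Z,\quad J\subset P,\quad |I|=|J|\ge 0 .$$

On $\mathbb T$ it is a constant multiple of a real function, so $\lambda_\phi$ is real. We write $u_{\alpha\beta}=(t-\alpha)/(t-\beta)$ and $\lambda_{\alpha\beta}=\lambda_{u_{\alpha\beta}}$.

Let $\mathcal K(Z,P)$ be the space of real kernels $\kappa(t,t')\in L(P)\otimes L(Z)$ that are constant on the diagonal $t=t'$. For $\alpha\in Z$ and $\beta\in P$ define

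$$w_{\alpha\beta}(\kappa)=-|\alpha-\beta|^{-2}\lim_{\theta,\theta'\to0}\theta\theta'\,\kappa(\beta e^{i\theta},\alpha e^{i\theta'}). \tag{3}$$

**Lemma 2.** *(i) Every $\kappa\in\mathcal K(Z,P)$ satisfies*

$$\kappa=\kappa(t,t)+\sum_{\alpha,\beta}w_{\alpha\beta}(\kappa)(\lambda_{\alpha\beta}-1).$$

*(ii) Suppose that the points of $Z$ and $P$ alternate on $\mathbb T$. Let $\mu(t)$ be a real rational function with zero set $Z$ and pole set $P$, all simple. Then $w_{\alpha\beta}(\lambda_\mu)>0$ for all $\alpha,\beta$. Moreover, $\mu$ maps each maximal arc on which it is positive bijectively onto $(0,\infty)$.*

*Proof.* (i) Direct computation gives $w_{\alpha\beta}(\lambda_{\alpha\beta})=1$, and the other coefficients of $\lambda_{\alpha\beta}$ vanish. So the difference of the two sides contains no term $1/((t-\beta)(t'-\alpha))$. It therefore equals $g_1(t)+g_2(t')$ with $g_1\in L(P)$ and $g_2\in L(Z)$. It vanishes on the diagonal and $Z\cap P=\emptyset$, so $g_1=-g_2$ is constant.

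(ii) The function $\mu$ changes sign in one direction at all its zeros and in the other direction at all its poles. Thus the limit in (3) is negative. There are $\deg\mu$ maximal arcs on which $\mu>0$. Each positive value is taken on each of them, and so it is taken there exactly once. □

## 3. The necessary condition

The functions $\mu,x,s$ of a weighted central path are algebraic. They generate the function field of a real curve $Y$, and the equations in (1) hold identically on $Y$.

**Theorem 1.** *The function $\mu$ is unramified over $\mathbb R\cup\{\infty\}$, and every pole of a component of $x,y,s$ on $Y$ is real and simple. Consequently, if a nonconstant affine image of a piece of the path lies on an algebraic arc, then this arc satisfies (R).*

*Proof.* Let $q\in Y$ be a point at which $x,s$ are finite and $\mu$ is real and nonzero. The vectors $\operatorname{Im}x$ and $\operatorname{Im}s$ lie in orthogonal subspaces, so at $q$

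$$0=(\operatorname{Im}x)^T\operatorname{Im}s=-\mu\sum_i\omega_i(\operatorname{Im}s_i)^2/|s_i|^2 .$$

Hence $(\mu,x,s)$ takes the same value at $q$ and at $\bar q$. This map is injective outside a finite set. So, with finitely many exceptions, $\mu^{-1}(\mathbb R\cup\{\infty\})$ consists of real points. Near one of its points where $\mu$ has local degree $k$, this preimage consists of $2k$ half-arcs. Thus every point of the preimage is real and has $k=1$.

Let $p$ be a pole of the vector $s$. In a local coordinate $\sigma$ write $s=\sigma^{-k}(r+o(1))$ with $r\ne0$. The vector $r$ lies in the complex row space of $A$, so $r^Tx$ is constant on $Y$. On the other hand,

$$r^Tx=\mu\,\sigma^k\Big(\sum_{r_i\neq0}\omega_i+o(1)\Big).$$

So $\mu$ has a pole of order $k$ at $p$. Therefore $p$ is real and $k=1$. The argument for $x$ is symmetric, and $y$ is an affine function of $s$.

Finally, the affine map in the statement induces a surjective real map $Y\to C$. Every pole of $f_i$ is then the image of a real simple pole on $Y$, and so it is itself real and simple. □

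## 4. A double cover

We now pass from $C$ to a cover whose real points are parametrized by circles. The functions below are inner functions on a bordered surface, as in Ahlfors [1], but we need two additional properties.

We say that a function $z$ *embeds* a fiber of $t$ if it is injective on the fiber and unramified at the multiple points of the fiber.

**Lemma 3.** *Let $Q$ be a real point of a real curve $C$, and let $\Pi$ be a finite set of other real points. There are a real double cover $\pi:\Sigma\to C$ and meromorphic functions $t,z_1,z_2$ on $\Sigma$ with the following properties.*

*(a) The real points of $\Sigma$ form circles $O_1,\dots,O_D$, $D\ge2$, which divide $\Sigma$ into halves $\Sigma_+$ and $\Sigma_-$. Each of $t,z_1,z_2$ has modulus less than $1$ on $\Sigma_+$ and greater than $1$ on $\Sigma_-$, and maps every $O_j$ diffeomorphically onto $\mathbb T$.*

*(b) Let $p_j:\mathbb T\to O_j$ be the inverse of $t$. For either $z\in\{z_1,z_2\}$ put $\varphi_j=z\circ p_j$. The graphs of the identity and of the maps $\varphi_j\circ\varphi_l^{-1}$, $j\ne l$, are pairwise disjoint.*

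*(c) Every fiber of $t$ is embedded by $z_1$ or by $z_2$. The fibers over $\mathbb T$ are embedded by both.*

*(d) Every point of $\Pi\cup\{Q\}$ has two real preimages, and $t(\pi^{-1}Q)\cap t(\pi^{-1}\Pi)=\emptyset$.*

*Proof. Step 1: the cover.* Let $g$ be the genus of $C$, and let $\eta_1,\dots,\eta_g$ be a basis of its real holomorphic differentials. For a real point $Q_j$ with a real local coordinate $\sigma_j$, let $v_j\in\mathbb R^g$ be the vector of the values $\eta_i/d\sigma_j$ at $Q_j$.

Choose $D\ge10g+2$ distinct real points $Q_1=Q,Q_2,\dots,Q_D$, including those of $\Pi$, and angles $\vartheta^0_j$, such that

- the numbers $0$ and $\vartheta_j^0-\vartheta_l^0$, $j\ne l$, are distinct modulo $2\pi$;
- the vectors $V_j=(v_j,\,v_j\cos\vartheta_j^0,\,v_j\sin\vartheta_j^0)$ contain two disjoint sets spanning $\mathbb R^{3g}$.

The second condition can be met because no nonzero holomorphic differential vanishes on an arc. The first then follows by a small change of the angles. Every $V_j$ is a combination of the others. Hence there are real numbers $\rho_j$ with

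$$\sum_j\rho_jV_j=0,\qquad \rho_j\neq0\ \text{ for all } j. \tag{4}$$

Introduce a small parameter $\varepsilon$. Move $Q_1$ to the point $\sigma_1=\varepsilon^2$ and recenter $\sigma_1$ there. Adjust the $\rho_j$ analytically so that $\sum\rho_jv_j=0$ remains true. By the Mittag-Leffler criterion there is a real function $h$, depending analytically on $\varepsilon$, such that $1/h$ has the principal parts $\rho_j/\sigma_j$ and no other poles.

For small $\varepsilon>0$, the set $h^{-1}([-\varepsilon,\varepsilon])$ consists of $D$ disjoint real segments. Define $\Sigma$ by

$$t+1/t=2h/\varepsilon ,$$

with the involution $(p,t)\mapsto(\bar p,1/\bar t)$. This cover is branched at the $2D$ ends of the segments, so its genus is $2g+D-1$. The half $\Sigma_+=\{|t|<1\}$ is a copy of $C$ slit along the segments. Property (a) holds for $t$. Property (d) holds because $h=0$ on $\Pi$ and $0<|h(Q)|<\varepsilon$.

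*Step 2: a family of functions $z$.* For $r_j>0$ and angles $\vartheta_j$, put $q_j=p_j(e^{i\vartheta_j})$. We look for a function $\Phi$ on $\Sigma$ with poles only at the $q_j$, such that

$$\Phi_j:=\Phi-r_j\,\frac{e^{i\vartheta_j}+t}{e^{i\vartheta_j}-t}$$

is holomorphic at $q_j$. Write $t=e^{i\theta}$. Such a function exists if and only if

$$\sum_j r_j\,\frac{\varpi}{d\theta}(q_j)=0\qquad\text{for all holomorphic differentials }\varpi\text{ on }\Sigma. \tag{5}$$

For $j<D$, let $\eta_j'$ be a real differential on $C$, analytic in $\varepsilon$, whose only poles are simple poles at $Q_j$ and $Q_D$ with residues $1$ and $-1$. The function $\cot\theta$ vanishes where $h=0$. Its poles are simple and lie at the branch points. It changes sign when the sheets are exchanged. Therefore

$$\varepsilon^{-1}\pi^*\eta_i,\qquad \varepsilon^{-1}\cot\theta\;\pi^*\eta_i,\qquad \cot\theta\;\pi^*\eta_j'$$

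are $2g+D-1$ independent holomorphic differentials, and they form a basis.

The factors $\varepsilon^{-1}$ repair equations that would otherwise vanish at $\varepsilon=0$, as in [10]. Since $h=\varepsilon\cos\theta$, the equations (5) in this basis are real and analytic at $\varepsilon=0$. There they read

$$\sum_jr_j\rho_jv_j\sin\vartheta_j=0,\qquad\sum_jr_j\rho_jv_j\cos\vartheta_j=0,\qquad r_j=r_D\quad(j<D). \tag{6}$$

By (4), the point $r=e$, $\vartheta=\vartheta^0$ solves (6). The Jacobian there has full row rank. Indeed, the last group has rank $D-1$ in $r$ and does not involve $\vartheta$, while the first two groups have rank $2g$ in $\vartheta$ by the spanning condition. So for small $\varepsilon$ the nearby solutions of (5) form an analytic manifold of dimension $D+1-2g$. It contains points that tend to $(e,\vartheta^0)$ as $\varepsilon\to0$.

For each solution we can choose $\Phi$ with $\Phi^\sharp=-\Phi$. We make it unique by requiring $\operatorname{Im}\Phi=0$ at the point of $\Sigma_+$ above a fixed point of $C$ other than the $Q_j$. The minimum principle gives $\operatorname{Re}\Phi>0$ on $\Sigma_+$. Put

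$$z=(\Phi-1)/(\Phi+1).$$

Then $z^{-1}(\mathbb T)$ is the union of the smooth circles $O_j$, so $z$ is unramified on them. As $z$ has degree $D$, it satisfies (a).

*Step 3: property (b).* Let $\varepsilon\to0$ and $(r,\vartheta)\to(e,\vartheta^0)$. For a fixed large $K$, the function $\Phi_j$ is holomorphic on the annulus $K\varepsilon\le|t|\le1/(K\varepsilon)$ around $O_j$. It is imaginary on $O_j$. Hence the mean of $\operatorname{Re}\Phi$ on the inner circle is $r_j$. In $C$, this circle tends to a fixed circle around $Q_j$.

By Harnack's inequality, the functions $\Phi|_{\Sigma_+}$ are locally uniformly bounded on $C\setminus\{Q_1,\dots,Q_D\}$. Any limit has nonnegative real part, so it extends holomorphically to $C$ and is constant. By the mean value and the normalization, the constant is $1$.

Thus $\Phi_j\to0$ on the inner circle, and by symmetry on the outer one. By the maximum principle, $\Phi_j\to0$ on $O_j$. It follows that $\varphi_j(t)\to e^{-i\vartheta_j^0}t$ uniformly. The choice of the angles now gives (b) for small $\varepsilon$.

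Fix such an $\varepsilon$. Let $\mathcal M$ be a connected open part of the solution manifold on which (b) holds and on which (5), as a linear system in $r$, has rank $D-1$.

*Step 4: property (c).* Consider the map from $\mathcal M$ to the divisor classes of $\Sigma$ that sends $(r,\vartheta)$ to the class of $B=2\sum q_j$. If $(\dot r,\dot\vartheta)$ is in the kernel of its differential, then $\dot\vartheta$ solves (5) in place of $r$. If moreover $\dot\vartheta=0$, then $\dot r$ solves (5). So the kernel has dimension at most $2$, and the rank is at least $D-1-2g>8g$.

Let $K_\Sigma$ be a canonical divisor. The classes $K_\Sigma+p+q-E$, with $p,q\in\Sigma$ and $E$ effective of degree $4g-2$, form a set of real dimension at most $8g$. (This set is empty if $g=0$.) So at some point of $\mathcal M$ the class of $B$ is not among them.

At this point, the Riemann–Roch theorem shows that the space $H^0(B)$ of functions with poles bounded by $B$ has dimension $D+2-2g$. It also shows that $H^0(B-p-q)$ has codimension $2$ in it, for all $p,q$.

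The derivatives $\dot\Phi$ along $\mathcal M$ belong to $H^0(B)$ and satisfy $\dot\Phi^\sharp=-\dot\Phi$. Their principal parts determine $(\dot r,\dot\vartheta)$. By counting dimensions, these derivatives and the constants span $H^0(B)$ over $\mathbb C$. Consequently, for nonreal $p\ne q$, the real analytic functions $\Phi(p)-\Phi(q)$ and $d\Phi(p)$ do not vanish identically on $\mathcal M$.

Take $z_1$ from any point of $\mathcal M$. By (b) it embeds the fibers over $\mathbb T$. So $(t,z_1)$ is birational onto its image, and $z_1$ embeds all but finitely many fibers. A generic point of $\mathcal M$ gives a function $z_2$ that embeds the remaining ones. □

## 5. Positive combinations of kernels

Our first identity concerns two points in the same fiber of $t$. The use of a polar derivative to remove zeros from the closed bidisc is familiar from the theory of distinguished varieties; see Knese [12].

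**Lemma 4.** *Let $z\in\{z_1,z_2\}$, and let $F\subset\mathbb T$ be finite. There are finite sets $Z_z,P_z\subset\mathbb T$, each with at least $D$ elements, such that $F$, $t(z^{-1}Z_z)$ and $t(z^{-1}P_z)$ are pairwise disjoint, and there are numbers $w_{\alpha\beta}>0$ such that*

$$\sum_{\alpha\in Z_z,\ \beta\in P_z}w_{\alpha\beta}\big(\lambda_{\alpha\beta}(\varphi_j(t),\varphi_l(t))-1\big)=0\qquad\text{for all }j,l. \tag{7}$$

*Proof.* Let $\Gamma\subset\mathbb P^1\times\mathbb P^1$ be the curve formed by the points $(\xi,\zeta)=(z(p),1/z(q))$ with $t(p)=t(q)$. It has no horizontal or vertical component. Let $G(\xi,\zeta)$ be its squarefree polynomial, of degree $\ell$ in $\xi$.

By (a), each point of $\Gamma$ either lies on $\mathbb T^2$ or has one coordinate inside and one outside the unit circle. By (b), near each of its points on $\mathbb T^2$ the curve is a single graph over $\zeta$. Thus $\partial_\xi G\ne0$ at these points.

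Put $G_0=\ell G-\xi\,\partial_\xi G$. For $|\zeta|\le1$, the roots $\xi_i$ of $G(\cdot,\zeta)$, counted in $\mathbb P^1$, satisfy $|\xi_i|\ge1$, and

$$G_0/G=\sum_{i=1}^{\ell}(1-\xi/\xi_i)^{-1}.$$

Away from $\Gamma$, the real part of this sum is at least $\ell/2$ on the closed bidisc and equals $\ell/2$ on $\mathbb T^2$. It follows that $G_0$ has no zero in the closed bidisc, and

$$\operatorname{Re}(G/G_0)=\tfrac{\ell}{2}\,|G/G_0|^2\quad\text{on }\mathbb T^2. \tag{8}$$

We next separate the variables. Every component of $\Gamma$ meets $\mathbb T^2$, so $G$ and $G_0$ have finitely many common zeros. Each of them has a coordinate of modulus greater than $1$. The Nullstellensatz therefore gives polynomials with

$$g_1(\xi)g_2(\zeta)=H_1G_0+H_2G,$$

where $g_1$ and $g_2$ have no zeros in the closed disc. Choose a polynomial $H_3$ uniformly close to $H_2/(g_1g_2G_0)$ on the closed bidisc, and put

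$$H=\frac{GH_1}{g_1g_2}+G^2H_3 .$$

Then $|H-G/G_0|$ is at most an arbitrarily small multiple of $|G|^2$ there. By (8), we may assume that $\operatorname{Re}H>0$ on $\mathbb T^2\setminus\Gamma$, while $H=0$ on $\mathbb T^2\cap\Gamma$. Also, $H$ is a finite sum of products $h_i(\xi)\tilde h_i(\zeta)$ of rational functions without poles in the closed disc.

Take finite Blaschke products $\Theta_1,\Theta_2$ of degree at least $D$ whose poles include those of all the $h_i$ and all the $\tilde h_i$, respectively. Multiplicities and poles at infinity are counted. Define

$$P_z=\{\beta\mid\Theta_1(\beta)=1\},\qquad Z_z=\{\alpha\mid\Theta_2(1/\alpha)=1\}.$$

Multiplying first $\Theta_1$ and then $\Theta_2$ by generic constants of modulus one gives the required disjointness. In particular, $(\beta,1/\alpha)\notin\Gamma$ for all $\alpha\in Z_z$ and $\beta\in P_z$.

The kernel

$$\kappa(z,z')=-\operatorname{Re}\frac{H(z,1/z')}{(1-\Theta_1(z))(1-\Theta_2(1/z'))}$$

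lies in $L(P_z)\otimes L(Z_z)$. It vanishes at the pairs $(\varphi_j(t),\varphi_l(t))$, and so in particular on the diagonal. The argument of a Blaschke product increases along $\mathbb T$. Hence (3) gives

$$w_{\alpha\beta}(\kappa)=\frac{\operatorname{Re}H(\beta,1/\alpha)}{|\alpha-\beta|^2\,|\Theta_1'(\beta)\,\Theta_2'(1/\alpha)|}>0 .$$

Now (7) follows from Lemma 2(i). □

To pass from one fiber to two different fibers, we will multiply the weights in (7) by kernels in $(t,t')$. The next two lemmas supply enough such kernels.

Fix $a\in\mathbb T$. Put $P_N=\{t\mid at^N=1\}$ and $Z_N=\{t\mid at^N=-1\}$. Let $\mathcal H_N$ be the convex hull of the kernels $\lambda_\phi$ of all $(Z_N,P_N)$-units. For a polynomial $k(t,t')$ of degree at most $N$ in each variable, define

$$\kappa_N[k]=2\operatorname{Re}\frac{k(t,t')}{(1-at^N)(1+at'^N)} .$$

The following lemma combines the classical triangular model of a rank-one perturbation of a Hermitian matrix with the Laplace expansion.

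**Lemma 5.** *Let $E_1,E_2$ be polynomials of degree at most $N$ without zeros in the closed unit disc. If $\kappa=\kappa_N[E_1(t)E_2(t')]$ equals $1$ on the diagonal, then $\kappa\in\mathcal H_N$.*

*Proof.* Use a Möbius coordinate $\xi$ in which the disc is the upper half-plane and the points of $Z_N\cup P_N$ are finite. Then

$$\kappa=\frac{\operatorname{Re}\big[\chi\prod_{j\le N}(\xi-\zeta_j)\prod_{j>N}(\xi'-\zeta_j)\big]}{\prod_{\beta\in P_N}(\xi-\beta)\prod_{\alpha\in Z_N}(\xi'-\alpha)}, \tag{9}$$

where $\zeta_1,\dots,\zeta_{2N}$ have negative imaginary parts. The value on the diagonal gives $\operatorname{Re}\chi=1$.

Put $v_j=\sqrt{-\operatorname{Im}\zeta_j}$. Let $M$ be upper triangular with $M_{jj}=\zeta_j$ and $M_{jl}=-2iv_jv_l$ for $j<l$. Then $M-M^*=-2ivv^T$ has rank one. The Hermitian matrix $W=(\chi M+\bar\chi M^*)/2$ lies on the complex line through $M$ and $M^*$.

A determinant is affine along lines with a rank-one direction. So the numerator of (9) equals $\det(\Delta-W)$, where $\Delta=\operatorname{diag}(\xi I_N,\xi'I_N)$. Setting $\xi=\xi'$ shows that the eigenvalues of $W$ are the points of $Z_N\cup P_N$.

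Let $U$ be a unitary matrix of eigenvectors of $W$. Expand $\det((\Delta-W)U)$ along its first $N$ rows, and apply Jacobi's identity for complementary minors. This gives

$$\det(\Delta-W)=\sum_S|\det U_S|^2\prod_{\sigma\in S}(\xi-\sigma)\prod_{\sigma\notin S}(\xi'-\sigma).$$

Here $S$ runs over the sets of $N$ eigenvalues, and $U_S$ is formed by the first $N$ rows and the columns belonging to $S$. The coefficients sum to one. After division by the denominator of (9), each product becomes $\lambda_\phi$ for the unit with zeros $S\cap Z_N$ and poles $P_N\setminus S$. □

**Lemma 6.** *Let $k$ be a complex polynomial with $k(t,t)=1$. For all large $N$, the kernel $\kappa_N[k]$ is a convex combination of the kernels of all $(Z_N,P_N)$-units in which every coefficient is positive.*

*Proof. Step 1: an interior point.* On the kernels in $\mathcal K(Z_N,P_N)$ with diagonal value $1$, use the $N^2$ coordinates

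$$\tilde w_{\alpha\beta}=\tfrac12N^2|\alpha-\beta|^2w_{\alpha\beta}$$

and the maximum norm. By (3), a kernel of the form $\kappa_N[k]$ has the coordinates $\operatorname{Re}k(\beta,\alpha)$.

The polytope $\mathcal H_N$ contains the origin, which is the kernel $1$. It contains twice each coordinate vector, because it contains $\lambda_{\alpha\beta}$ and $|\alpha-\beta|\ge2/N$. Thus it contains the cube $[0,2/N^2]^{N^2}$.

It also contains $(2,\dots,2)$, since $2\kappa_N[1]-1$ is the kernel of $(1+at^N)/(1-at^N)$. By convexity, $\mathcal H_N$ contains the ball of radius $1/(2N^2)$ about $\kappa_N[1]=(1,\dots,1)$.

*Step 2: an integral representation.* Consider the polynomials

$$\psi(t)=\prod_{j=1}^{\ell}(1+e^{i\theta_j}t/2). \tag{10}$$

Let $\mathcal S$ be the set of averages of the kernels $\lambda_\psi$ with respect to probability measures under which $\ell$ is bounded. The set $\mathcal S$ is convex and closed under multiplication. We claim that it contains every polynomial that equals $1$ on the diagonal.

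Let $\mathcal J$ be the set of polynomials $J(t,t')$ with $1+\mathbb CJ\subset\mathcal S$. By convexity, $\mathcal J$ is a vector space. It is closed under multiplication because

$$1+J_1J_2=\tfrac12(1+J_1)(1+J_2)+\tfrac12(1-J_1)(1-J_2).$$

Integrate the expansion

$$\frac{1+e^{i\theta}t/2}{1+e^{i\theta}t'/2}=1+\sum_{j\ge1}e^{ij\theta}2^{-j}(t-t')(-t')^{j-1}$$

against the density $(1+\cos(j\theta-\theta_0))/2\pi$. This shows that $1+e^{i\theta_0}J\in\mathcal S$ for all $\theta_0$, where $J=2^{-j-1}(t-t')(-t')^{j-1}$.

Next average $(1+e^{i\theta}J)^M$ over the $(M+2)$-th roots of unity $e^{i\theta}$, with weights proportional to $1+\cos(\theta-\theta_0)$. The result is $1+\frac M2e^{i\theta_0}J$. Since $M$ and $\theta_0$ are arbitrary, $J\in\mathcal J$. So $\mathcal J$ contains all $(t-t')^jt'^l$ with $j\ge1$ and $l\ge0$, which proves the claim.

*Step 3: approximation.* Fix $\ell$. The following estimates are uniform over the compact family (10).

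Let $E_0$ be the Taylor polynomial of $1/\psi$ of degree $N-1$. Then $\psi E_0=1+at^NV$, where $\deg V<\ell$ and $V=O((2/3)^N)$ on $\mathbb T$.

Consider the real linear map $R\mapsto\operatorname{Im}(\psi\bar R)|_{\mathbb T}$ from complex polynomials of degree at most $\ell$ to real trigonometric polynomials of degree at most $\ell$. Its kernel is $\mathbb R\psi$, since a holomorphic function $R/\psi$ that is real on $\mathbb T$ is constant. By counting dimensions, the map is onto. We can therefore choose $R=O((2/3)^N)$ such that $V+\psi\bar R$ is real on $\mathbb T$.

For large $N$, the polynomial $E=E_0+at^NR^\sharp$ has degree at most $N$. It equals $1/\psi+O((2/3)^N)$ on the closed disc, so it has no zeros there. On the diagonal,

$$\kappa_N[\psi(t)E(t')]=2\operatorname{Re}\frac{1+at^N(V+\psi\bar R)}{1-a^2t^{2N}}=1,$$

because $at^N/(1-a^2t^{2N})$ is imaginary on $\mathbb T$. By Lemma 5, the vector with coordinates $\operatorname{Re}\lambda_\psi(\beta,\alpha)$ is within $O((2/3)^N)$ of $\mathcal H_N$.

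Apply Step 2 to $2k-1$ and average. Then $\kappa_N[2k-1]$ is within $O((2/3)^N)$ of $\mathcal H_N$. For large $N$ this error is smaller than the radius in Step 1. Hence

$$\kappa_N[k]=\tfrac12\kappa_N[2k-1]+\tfrac12\kappa_N[1]$$

is an interior point of $\mathcal H_N$. An interior point of the convex hull of a finite set is a convex combination of all its elements with positive coefficients. □

## 6. The sufficient condition

Let $\gamma=f\circ\tilde\gamma$ satisfy (R). Put $Q=\tilde\gamma(0)$, and let $\Pi$ be the set of poles of $f_1,\dots,f_d$. Apply Lemma 3, and regard the $f_i$ as functions on $\Sigma$. Choose $\alpha_0\in\mathbb T$ with $\pi(p_1(\alpha_0))=Q$, and put $P_0=t(\pi^{-1}\Pi)$.

Apply Lemma 4 first to $z_1$ and then to $z_2$, in such a way that the six sets

$$\{\alpha_0\},\quad P_0,\quad t(z^{-1}Z_z),\quad t(z^{-1}P_z)\qquad(z=z_1,z_2) \tag{11}$$

are pairwise disjoint. Let $\mathcal U$ be the family of all functions $u=u_{\alpha\beta}\circ z$ so obtained. Denote their weights in (7) by $w_u>0$. Choose $a\in\mathbb T$ such that no $Z_N$ or $P_N$ meets the sets (11). This excludes only countably many values of $a$.

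**Theorem 2.** *Let $\gamma$ be an algebraic arc in $\mathbb R^d$ satisfying (R). For every sufficiently small $\delta>0$ and every $\nu>0$, there are a pair (P), (D) satisfying (AS), weights $\omega>0$ with $\|\omega-e\|_2<\nu$, a $d\times n$ matrix $T$, and a homeomorphism $\tau:[0,\infty)\to[0,\delta)$ such that*

$$Ts(\mu)=\gamma(\tau(\mu))\qquad\text{for all }\mu\ge0 .$$

*Proof. Step 1: from one fiber to two.* Let $\mathbb K$ be the field of meromorphic functions on $\Sigma$, and let $\mathbb k=\mathbb C(t)$. Denote classes in $\mathbb K/\mathbb k$ by brackets. Consider the space of kernels

$$\mathcal N=\mathbb k\otimes_{\mathbb C}\mathbb K+\mathbb K\otimes_{\mathbb C}\mathbb k .$$

It is closed under taking real parts and under multiplication by kernels in $(t,t')$.

Fix $z\in\{z_1,z_2\}$. Let $\mathcal A$ be the $\mathbb C[t]$-submodule of $\mathbb K/\mathbb k$ generated by the classes $[1/(z-\beta)]$, $\beta\in P_z$. Define $\mathcal B$ in the same way from $Z_z$. Both modules are finitely generated and torsion-free, hence free. For $u=u_{\alpha\beta}\circ z$ we have

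$$[u]\otimes[1/u]=-(\alpha-\beta)^2\Big[\frac1{z-\beta}\Big]\otimes\Big[\frac1{z-\alpha}\Big].$$

So these tensors generate the free $\mathbb C[t,t']$-module $\mathcal A\otimes_{\mathbb C}\mathcal B$.

An element of $\mathbb K\otimes_{\mathbb k}\mathbb K$ is determined by its values at the pairs $(p_j(t),p_l(t))$. Hence (7) shows that $\sum w_u[u]\otimes[1/u]$ becomes zero when the tensor product is taken over $\mathbb k$.

Choose bases of $\mathcal A$ and $\mathcal B$. They remain linearly independent over $\mathbb k$. In these bases the sum is therefore a matrix of polynomials in $(t,t')$ that vanishes for $t=t'$. It is divisible by $t-t'$, and the quotient can be expressed through the generators:

$$\sum_uw_u[u]\otimes[1/u]=(t-t')\sum_uR_u(t,t')\,[u]\otimes[1/u].$$

Put $k_u=1-(t-t')R_u/w_u$. Doing this for both $z_1$ and $z_2$, we obtain polynomials with $k_u(t,t)=1$ and

$$\sum_{u\in\mathcal U}w_uk_u\lambda_u\in\mathcal N.$$

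The kernels $\lambda_u$ are real. Consequently,

$$\sum_{u\in\mathcal U}w_u\,\kappa_N[k_u]\,\lambda_u\in\mathcal N. \tag{12}$$

*Step 2: constant positive weights.* Let $\Psi$ consist of $1$ and the units $u_{\alpha_0\beta}$, $\beta\in P_0$. Take $N$ so large that Lemma 6 applies to every $k_u$. Multiply (12) by $\sum_{\psi\in\Psi}\lambda_\psi$ and expand. We obtain numbers $\omega_s>0$ with

$$\sum_{s\in\mathcal F}\omega_s\lambda_s\in\mathcal N . \tag{13}$$

Here $\mathcal F$ is the family of all products $s=u\,\phi(t)\psi(t)$, where $u\in\mathcal U$, $\psi\in\Psi$, and $\phi$ is a $(Z_N,P_N)$-unit.

Let $Z$ be the union of $\{\alpha_0\}$, $Z_N$ and the two sets $t(z^{-1}Z_z)$. Let $P$ be the union of $P_0$, $P_N$ and the two sets $t(z^{-1}P_z)$. All these constituent sets are disjoint. So the zeros of each $s\in\mathcal F$ are simple and lie over $Z$, and its poles are simple and lie over $P$.

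*Step 3: for large $N$, each $f_i$ is in the span of $\mathcal F$.* The span of $\mathcal U$ contains $L(P_z)\circ z$ for both $z$. The span of $\mathcal F$ contains $uL(P_0\cup P_N)$ for every $u\in\mathcal U$.

Let $\mathcal G$ be the sheaf of modules on the $t$-sphere generated by $\mathcal U$ inside $\mathbb K$. Fix $t_0\in\mathbb P^1$. By Lemma 3(c) and (11), one of the two functions $z$ embeds the fiber over $t_0$ and takes no value in $P_z$ on it. This fiber has degree $D\le|P_z|$. By Hermite interpolation, $L(P_z)\circ z$ realizes arbitrary data on the fiber, counted with multiplicities. By Nakayama's lemma, the stalk $\mathcal G_{t_0}$ then contains all functions without poles in the fiber.

The poles of $f_i$ on $\Sigma$ are simple by (R) and Lemma 3(d), and they lie over $P_0$. Thus $f_i$ is a global section of $\mathcal G(P_0+P_N)$.

The kernel of the surjection $\mathcal O^{\mathcal U}\to\mathcal G$ is a vector bundle on $\mathbb P^1$ that does not depend on $N$. Its twist by $P_0+P_N$ has zero first cohomology for large $N$. Hence $f_i=\sum_ug_uu$ with $g_u\in L(P_0\cup P_N)$, as required. We fix such an $N$.

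*Step 4: summation over the sheets.* Define

$$\kappa(t,t')=\sum_{j=1}^D\sum_{s\in\mathcal F}\omega_s\,\frac{s(p_j(t))}{s(p_j(t'))}.$$

For every $g\in\mathbb K$, the trace $\sum_jg(p_j(t))$ is a rational function of $t$. By (13), therefore, $\kappa\in\mathbb k\otimes\mathbb k$.

Fix a generic $t'\in\mathbb T$. On $\mathbb T$, the function $\kappa(\cdot,t')$ has at most simple poles, all in $P$. It has no poles off $\mathbb T$, because the continuation of each $s\circ p_j$ is locally bounded there. The same argument applies to the second variable, with $Z$ in place of $P$. Since $\kappa$ is real and constant on the diagonal, $\kappa\in\mathcal K(Z,P)$.

*Step 5: the barrier parameter.* The map $\pi\circ p_1$ is a local diffeomorphism at $\alpha_0$. For small $\delta$, the map $\tilde\gamma$ is injective on $[0,\delta]$. Its image then corresponds to an arc of $\mathbb T$ from $\alpha_0$ to a point $\beta_0$, and $\alpha_0$ is the only point of $Z\cup P$ on this arc.

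Add $\beta_0$ to $P$. Then add points outside the arc to $Z$ and $P$ until the two sets alternate. Let $\mu(t)$ be as in Lemma 2(ii), with the sign chosen so that it runs from $0$ to $\infty$ along the arc.

For large $\Lambda$, all the numbers

$$\omega_{\alpha\beta}=\Lambda\,w_{\alpha\beta}(\lambda_\mu)-w_{\alpha\beta}(\kappa),\qquad\alpha\in Z,\ \beta\in P,$$

are positive. Lemma 2(i) gives

$$\kappa+\sum_{\alpha,\beta}\omega_{\alpha\beta}\lambda_{\alpha\beta}=\Lambda\lambda_\mu+\Lambda' \tag{14}$$

for a constant $\Lambda'$.

On the open arc, each function $s\circ p_j$ and each $u_{\alpha\beta}$ is a constant multiple of a positive function. Regard these positive functions as functions of $\mu\in(0,\infty)$. Then (14) is the identity (2), and Lemma 1 supplies the program and the weights.

By Step 3, each $f_i\circ p_1$ is a linear combination of the slacks. Taking real parts makes the coefficients real, and these coefficients form $T$. The change of parameter from $\mu$ to $[0,\delta)$ is $\tau$. The equality at $\mu=0$ follows by continuity. □

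Condition (R) concerns only the points at infinity, and it can be arranged by a choice of homogeneous coordinates.

**Theorem 3.** *Let $\gamma$ be any algebraic arc in $\mathbb R^d$. For every sufficiently small $\delta>0$ and every $\nu>0$, there are a pair (P), (D) satisfying (AS), weights $\omega>0$ with $\|\omega-e\|_2<\nu$, a $d\times n$ matrix $T$, a vector $v\in\mathbb R^n$, and a homeomorphism $\tau:[0,\infty)\to[0,\delta)$ such that*

$$v^Ts(\mu)>0,\qquad\frac{Ts(\mu)}{v^Ts(\mu)}=\gamma(\tau(\mu))\qquad\text{for all }\mu\ge0 .$$

*Proof.* Let $E$ be the sum of the polar divisors of the $f_i$. Let $B$ be a sum of distinct real points other than $Q=\tilde\gamma(0)$, so many that $\deg(B-E)$ is at least twice the genus of $C$. By the Riemann–Roch theorem there is a real function $f_0\in H^0(B-E)$ with $f_0(Q)>0$.

The functions $f_0,f_0f_1,\dots,f_0f_d$ generate the function field of $C$. Their poles are simple and lie in $B$. Near $Q$ they therefore define an algebraic arc in $\mathbb R^{d+1}$ that satisfies (R). Apply Theorem 2 to this arc and divide by the first coordinate. □

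## 7. Conclusion

Theorems 1 and 2 describe completely the germs of curves that are linear images of weighted central paths at the boundary point. They are the germs of the algebraic arcs satisfying (R). For perspective images no condition remains, by Theorem 3. By the symmetry of (1), the same statements hold with $x(\mu)$ in place of $s(\mu)$.

In particular, every real curve with a real point, whatever its genus and moduli, is covered by the curve $Y$ of some weighted central path. By compactness, every compact piece of an algebraic arc is covered by finitely many perspective images of weighted central paths that lie on the same curve.

The change of parameter cannot be omitted. By Theorem 1, $\mu$ is unramified over $-1$, so $\sqrt{1+\mu}$ is not a rational function of the coordinates of any weighted central path.

Two questions remain open. Our construction uses real weights, and we do not know whether $\omega=e$ can be attained exactly. We also do not know whether a single path suffices for an arbitrary compact piece of an arc.
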